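# CAN ONE INEQUALITY LOCATE LONG-RUN SKILL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A worker who repeatedly chooses among manual work, verified delegation, and pure delegation gains or loses skill at a rate that can jump when the preferred workflow changes. The main theorem of *Can Verification Sustain Skill?* (Anonymous, 2026) says that skill converges to the first attractor in the direction of its initial drift. The original proof passes to a differential inclusion, shows that limit paths are monotone, and treats each kind of root and switch separately. We give a shorter, self-contained proof of the full theorem. A supremum locates the limit, and one induction bounds the distance from the discrete iterates to that point. The bound does not involve the step size, so every vanishing-step limit inherits it. It handles verified equilibria, switching boundaries, and the two endpoints at once. The same argument covers small positive step sizes and initial skills at which two workflows tie.

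## 1 INTRODUCTION

Reviewing AI output takes skill, and delegating to AI changes how much that skill is practiced. Anonymous (2026) models this feedback with a worker who picks the best of three workflows on each task and then learns or forgets accordingly. That paper's main result, Theorem 3.2 (formally, Theorem C.4), determines the worker's long-run skill and all interior attractors.

The obstacle to a textbook phase-line proof is that the drift is discontinuous. At a boundary between manual work and verification, it can push skill inward from both sides without vanishing. Trajectories are therefore defined as limits of a recursion whose step size tends to zero. The original proof works out how these limits move, which boundaries they cross, and where they stick. The theorem, however, is about their destination. This suggests a question: *Can the destination be read off the recursion before any limit is taken?*

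**Related work.** The model combines the workflow choice of Huang et al. (2026) with the skill dynamics of Huang & Vishnoi (2026). The only earlier proof of its convergence theorem that we know is in Appendix C.2 of Anonymous (2026). One step of that proof traps the iterates near an inward-pointing switch, and it is the closest precursor of our estimate. The idea of approaching a band and then remaining in it is standard in discrete-time sliding-mode control (Sarpturk et al., 1987; Gao et al., 1995). Establishing stability directly on sampled paths, uniformly over fine samplings, is the approach of Clarke et al. (1997). We claim neither idea as new. Appendix A compares the proofs step by step.

**Our contributions.** We show that one estimate of this kind, applied to the whole journey from the initial skill, replaces the entire analysis of limit paths. The result is a proof of every assertion of the theorem under its original hypotheses (Theorem 3.1). It uses a fact about the signs of the drift (Lemma B.2) and a distance bound proved by induction (Lemma B.3). It needs no differential inclusion, no monotonicity of trajectories, and no separate arguments for trapping, passage through switches, or non-crossing of roots. The only outside result invoked is the Arzelà–Ascoli theorem, which shows that trajectories exist.

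Because the bound holds before the limit is taken, it also extends the conclusion to positive step sizes and to every interior initial skill (Corollary 4.1).

## 2 MODEL

This section restates the model of Anonymous (2026), with AI quality fixed and omitted from the notation.

**Skill and primitives.** Worker skill is $\theta\in[0,1]$. The manual and verification reliabilities $r_m,r_v:[0,1]\to[0,1]$ are $C^1$, nondecreasing, and concave. The costs of generating, self-checking, and inspecting, $c_g,c_s,c_v:[0,1]\to[0,\infty)$, are $C^1$ and nonincreasing.

The constants are the AI error rate and severity $\varepsilon_a,\bar\ell_a\in[0,1]$, the relative repair effort $\lambda\in[0,1]$, the AI cost $k_a\ge0$, the cost weight $\gamma\ge0$, the practice rate $\kappa\ge0$, and the decay rate $\Delta>0$. Put $\ell_M=1-r_m$ and $q=\varepsilon_a r_v$.

**Workflow choice.** Manual work $M$, verified delegation $V$, and pure delegation $P$ have utilities

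$$
\begin{aligned}
U_M&=-\ell_M-\gamma(c_g+c_s),\\
U_V&=-(\varepsilon_a-q)\bar\ell_a-q\ell_M-\gamma(k_a+c_v+\lambda qc_g),\\
U_P&=-\varepsilon_a\bar\ell_a-\gamma k_a.
\end{aligned}\tag{1}
$$

The worker selects a maximizer $A^*(\theta)$, using an arbitrary fixed rule when there are several. Let $R_A$ be the open set of interior skills at which $A$ is the only maximizer. An interior skill is *strict* if it lies in some $R_A$, and a *tie* otherwise.

**Skill dynamics.** The three workflows have continuous drifts

$$
\begin{aligned}
f_M(\theta)&=\theta(1-\theta)\big[-\ell_M'(\theta)+\kappa(1-\theta)\big],\\
f_V(\theta)&=\theta(1-\theta)\big[-q(\theta)\ell_M'(\theta)+\kappa(1-\theta)-(1-q(\theta))\Delta\theta\big],\\
f_P(\theta)&=-\Delta\theta^2(1-\theta).
\end{aligned}\tag{2}
$$

The selected drift is $f(\theta):=f_{A^*(\theta)}(\theta)$. For a step size $\eta>0$, the linearly interpolated recursion is

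$$
\theta^\eta(0)=\theta_0,\qquad
\theta^\eta(n\eta+h)=\theta^\eta(n\eta)+h\,f\big(\theta^\eta(n\eta)\big)
\quad(n=0,1,\dots;\ 0\le h\le\eta).\tag{3}
$$

A *vanishing-step trajectory* is a locally uniform limit of $\theta^\eta$ along some sequence $\eta\downarrow0$. A skill level is *locally attracting* if all such trajectories starting in some neighborhood of it converge to it.

Fix $K>0$ with $|f(x)|\le Kx(1-x)$ on $[0,1]$. For $0\le h\le1/K$,

$$
x+hf(x)\in[x^2,\,2x-x^2]\subseteq[0,1].\tag{4}
$$

For $\eta\le1/K$, the paths $\theta^\eta$ therefore stay in $[0,1]$ and are $K$-Lipschitz. As in the original paper, Arzelà–Ascoli then gives at least one vanishing-step trajectory from each $\theta_0$.

## 3 THEORETICAL RESULTS

The candidate attractors are the stable verified equilibria and the inward-pointing manual–verified boundaries:

$$
\begin{aligned}
S_V&:=\{z\in R_V: f_V(z)=0,\ f_V'(z)<0\},\\
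S_{MV}&:=\{\text{ties }z\text{ with }M\text{ selected just left},\ V\text{ just right, and }f_M(z)>0>f_V(z)\}.
\end{aligned}
$$

Write $S:=S_V\cup S_{MV}$. Throughout, "just left of $z$" means on $(z-\rho,z)$ for some $\rho>0$, and similarly on the right. Appendix B gives the regularity assumption, the formal statement, and the proof of the following theorem.

**Theorem 3.1 (Worker convergence, Anonymous, 2026; informal).** *From a strict initial skill $\theta_0$, skill converges to*

$$
\theta^\infty(\theta_0)=
\begin{cases}
\max\{s\in S\cup\{0\}:s\le\theta_0\},& f(\theta_0)<0,\\
\theta_0,& f(\theta_0)=0,\\
\min\{s\in S\cup\{1\}:s\ge\theta_0\},& f(\theta_0)>0.
\end{cases}\tag{5}
$$

*A worker who starts in $S_{MV}$ never moves, and $S$ is the set of interior attractors.*

**Locating the limit.** Call an interior point $z$ a *downcrossing* if $f>0$ just left of $z$ and $f<0$ just right of it. The two parts of $S$ have different economic meanings, but together they are exactly the downcrossings. If $f(\theta_0)>0$, we move right from $\theta_0$ for as long as $f$ has a positive lower bound on the interval covered. The point $z$ where this ends is the next downcrossing, or $1$. This construction supplies both the destination and a minimum speed on the way there.

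**Reaching the limit.** Draw a band of radius $\delta$ around $z$, and take steps of length at most $\delta$. Outside the band, skill moves toward $z$ at speed at least some $c>0$ and cannot overshoot. Inside the band, it may overshoot but cannot leave. Hence

$$
\boxed{\ |\theta^\eta(t)-z|\le\max\{\delta,\ |\theta_0-z|-ct\}\quad\text{for all }t\ge0.\ }\tag{6}
$$

It does not matter whether $f$ vanishes at $z$, jumps at $z$, or jumps along the way. Since $\eta$ does not appear on the right, the bound passes unchanged to vanishing-step trajectories.

## 4 ROBUSTNESS TO STEP SIZE AND INITIAL TIES

The original formula concerns strict initial skills, and it sends $\eta$ to zero before $t$ goes to infinity. Inequality (6) removes both restrictions; see Appendix C.

**Corollary 4.1 (Uniform convergence).** *Suppose Assumption B.1 holds, and let $\theta_0\in(0,1)$. Put $z=\theta_0$ if $\theta_0\in S_{MV}$, and otherwise let $z$ be the right side of (5). For every sufficiently small $\delta>0$, there is $T<\infty$ such that*

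$$
|\theta^\eta(t)-z|\le\delta\qquad\text{whenever }0<\eta\le\delta/K\text{ and }t\ge T.
$$

Thus $\theta^\eta(t)\to z$ as $\eta\to0$ and $t\to\infty$ at any relative rate. Taking $\delta=K\eta$ shows that, for a small fixed step size, skill eventually remains within $K\eta$ of $z$.

## 5 CONCLUSION, LIMITATIONS, AND IMPLICATIONS

The worker-convergence theorem follows from the sign pattern of the drift and one bound on the discrete recursion. Collapse, verified equilibria, and boundary-supported skill are all instances of that bound.

We keep the regularity assumption of the original theorem and do not address degenerate parameters or random task-level updates. The distance bound uses only boundedness of the drift and invariance of $[0,1]$. For another scalar learning rule or workflow menu with these two properties, only the sign analysis needs to be redone.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs rely on no computation and have not been machine-checked.

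## A ADDITIONAL RELATED WORK

**The original proof.** The table shows what becomes of each step in Anonymous (2026).

| Original step | In this paper |
|---|---|
| Invariance of $[0,1]$ and existence of trajectories | Kept, in Section 2 |
| Pure delegation never returns at higher skill (its Lemma C.1) | Reproved inside Lemma B.2, from the same identity for $U_V-U_P$ |
| Five local types and their dynamic roles | Two alternatives about signs (Lemma B.2) |
| Drift envelopes, differential inclusion, and possible limit states | Not needed |
| Monotonicity of limit paths | Not needed |
| Non-crossing estimate at hyperbolic roots | Not needed, since overshooting is allowed |
| Trapping in a shrinking tube, with entry times tracked along a subsequence | Inequality (6) |
| Passage through same-sign switches | Inequality (6) |

**Discontinuous differential equations.** Binding (1979), Fjordholm (2018), and Bressan et al. (2020) study the solutions of scalar equations with irregular drift. A standard route to the theorem would use $|\theta-z|$ as a Lyapunov function for a differential inclusion (Cortés, 2009). That route still needs the sign analysis. It also needs a theorem linking the recursion to the inclusion, of the kind used by Josz & Lai (2022). Applying the same function to the iterates makes that link unnecessary.

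**Scalar stochastic approximation.** Direct arguments from the sign of the drift, and the role of downcrossings, are classical for urn processes (Hill et al., 1980; Pemantle, 2007, Lemma 2.6 and Theorem 2.8). Those results concern random updates with decreasing step sizes.

## B PROOFS FROM SECTION 3

We identify $S$ with the downcrossings, prove (6), and then combine the two facts. The hypotheses below are those of Assumption C.3 in Anonymous (2026).

**Assumption B.1 (Finite regularity).**

1. *There are finitely many ties. At each tie $\tau$, one workflow $A_-$ is strictly optimal just left of $\tau$, a different workflow $A_+$ is strictly optimal just right of it, and only these two are optimal at $\tau$.*
2. *The drift $f_M$ is positive on $(0,1)$.*
3. *The drift $f_V$ has finitely many zeros in $R_V$ and has a nonzero derivative at each.*
4. *At each tie $\tau$, neither $f_{A_-}(\tau)$ nor $f_{A_+}(\tau)$ is zero.*

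### B.1 Sign changes of the selected drift

**Lemma B.2 (Sign dichotomy).** *Under Assumption B.1, at each $z\in(0,1)$ either*

*(a) $f$ has one sign and is bounded away from zero on a neighborhood of $z$, or*

*(b) $f$ has opposite strict signs just left and just right of $z$.*

*Moreover, $z$ is a downcrossing if and only if $z\in S$.*

*Proof.* Suppose $z$ is strict, so $f$ equals one continuous branch near $z$. If $f(z)\ne0$, then (a) holds and $z\notin S$. If $f(z)=0$, the branch is $f_V$, because $f_M>0>f_P$. Then $f_V'(z)\ne0$ gives (b), with a downcrossing exactly when $z\in S_V$.

Suppose $z$ is a tie. At and near $z$, the drift uses only the branches $f_{A_-}$ and $f_{A_+}$, both nonzero at $z$. Equal signs give (a), and opposite signs give (b). In particular, points of $S_{MV}$ are downcrossings. Conversely, a downcrossing has $A_-\ne P$ and $A_+\ne M$. Since $A_-\neq A_+$, it lies in $S_{MV}$ once we exclude $A_+=P$.

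By (1), $U_V-U_P=qB-\gamma c_v$, where $B=\bar\ell_a-\ell_M-\gamma\lambda c_g$ is nondecreasing. As $q\ge0$ and $\gamma c_v\ge0$, some workflow strictly beats $P$ exactly where

$$
\max\big\{U_M-U_P,\ \ q\max\{B,0\}-\gamma c_v\big\}>0.
$$

The left side is nondecreasing in skill. It is positive just left of $z$, hence also to the right, so $A_+\ne P$. □

### B.2 A distance bound for the recursion

**Lemma B.3 (Distance bound).** *Let $z\in[0,1]$, $\delta\in(0,1]$, and $c>0$. Put $N=[z-\delta,z+\delta]\cap[0,1]$, and let $I$ be the smallest interval containing $N$ and $\theta_0$. Suppose that*

$$
(z-x)f(x)\ge0\ \text{ on }I,\qquad |f|\ge c\ \text{ on }I\setminus N.
$$

*Then (6) holds for every $0<\eta\le\delta/K$, and hence for every vanishing-step trajectory from $\theta_0$.*

*Proof.* Take $x\in I$ and $0\le h\le\eta$. The point $y=x+hf(x)$ lies in $[0,1]$ by (4). The step has length $h|f(x)|\le\delta$, and the sign condition gives

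$$
|y-z|=\big|\,|x-z|-h|f(x)|\,\big|.
$$

If $x\in N$, both terms on the right lie in $[0,\delta]$, so $y\in N$. If $x\notin N$, the step is too short to reach $z$, so $y$ lies between $x$ and $z$ and is at least $ch$ closer to $z$. In both cases,

$$
y\in I\qquad\text{and}\qquad|y-z|\le\max\{\delta,\ |x-z|-ch\}.
$$

Induction on $n$ in (3) gives (6). □

### B.3 Proof of Theorem 3.1: limiting skill and attractors

**Theorem B.4 (Formal statement of Theorem 3.1).** *Under Assumption B.1, with any fixed tie rule:*

*(i) If $\theta_0$ is strict, every vanishing-step trajectory from $\theta_0$ converges as $t\to\infty$ to the value (5).*

*(ii) If $\theta_0\in S$, and in particular if $\theta_0\in S_{MV}$, every vanishing-step trajectory from $\theta_0$ is constant.*

*(iii) An interior skill level is locally attracting if and only if it belongs to $S$.*

*Proof.* **(i) Limiting skill.** If $f(\theta_0)=0$, the recursion never moves. Suppose $f(\theta_0)>0$, and set

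$$
z:=\sup\Big\{b\in[\theta_0,1]:\ \inf_{[\theta_0,b]}f>0\Big\}.
$$

Continuity of $f$ at $\theta_0$ gives $z>\theta_0$. Since $f>0$ on $[\theta_0,z)$, that interval contains no downcrossing. If $z<1$, alternative (a) of Lemma B.2 would extend the positive lower bound beyond $z$. So (b) holds, and $z$ is a downcrossing. By the same lemma,

$$
z=\min\{s\in S\cup\{1\}:s\ge\theta_0\}.
$$

For every small $\delta\in(0,z-\theta_0)$, we have $f<0$ on $(z,z+\delta]\cap[0,1]$, a set that is empty if $z=1$. Lemma B.3 therefore applies with $c=\inf_{[\theta_0,z-\delta]}f>0$. It gives $|\theta(t)-z|\le\delta$ for all $t\ge1/c$. As $\delta$ is arbitrarily small, $\theta(t)\to z$.

The case $f(\theta_0)<0$ is the mirror image, with $z:=\inf\{a\in[0,\theta_0]:\sup_{[a,\theta_0]}f<0\}$. Here $f<0$ just right of $z$, so a sign change at $z$ is again a downcrossing.

**(ii) Starting in $S$.** The point $z=\theta_0$ is a downcrossing, so Lemma B.3 applies with $I=N$ and any $c>0$, for every small $\delta$. Thus $|\theta(t)-z|\le\delta$ for all $t\ge0$. Let $\delta\downarrow0$.

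**(iii) Attractors.** Let $z\in S$. Every sufficiently close $\theta_0\ne z$ is strict, its drift points toward $z$, and no other point of the finite set $S$ intervenes. By (i) and (ii), $z$ is locally attracting. It is also stable, since (6) with $\delta<|\theta_0-z|$ gives $|\theta(t)-z|\le|\theta_0-z|$.

Now let $z\in(0,1)\setminus S$. Every neighborhood of $z$ contains a strict $\theta_0\ne z$. By (i), the limit from $\theta_0$ lies in $S\cup\{0,1,\theta_0\}$, so it is not $z$. □

## C DETAILS FROM SECTION 4: POSITIVE STEPS AND INITIAL TIES

*Proof of Corollary 4.1.* If $f(\theta_0)=0$, the recursion is constant. For any other strict $\theta_0$, and for $\theta_0\in S_{MV}$, the preceding proof verified the hypotheses of Lemma B.3. That lemma covers every $\eta\le\delta/K$, so we may take $T=1/c$.

It remains to treat a tie $\theta_0\notin S_{MV}$, where $f(\theta_0)\ne0$ by Assumption B.1. The proof of (i) used strictness only to obtain $z\ne\theta_0$. Suppose $f(\theta_0)>0$. If $f_{A_+}(\theta_0)<0$, the tie rule must have selected $A_-$, so $f_{A_-}(\theta_0)>0$. Then $\theta_0$ would be a downcrossing, contrary to Lemma B.2. Hence $f_{A_+}(\theta_0)>0$, which gives $z>\theta_0$, and the rest of the proof applies unchanged. The case $f(\theta_0)<0$ is symmetric. □
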